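# Global Multi-armed Bandits: The Achievable Regret at Every Level of Informativeness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Global Multi-Armed Bandit (GMAB), the expected rewards of all arms are known Hölder functions of one unknown parameter, and any single arm identifies that parameter. The known upper bounds on the regret improve with the *informativeness* of the arms, but the known lower bounds do not depend on it. We close this gap for GMABs whose parameter lies in an arbitrary compact subset of $[0,1]^d$ and whose observations may be vectors. We prove that a single inequality decides, up to one logarithmic factor, which regret bounds are achievable jointly in the horizon and the suboptimality distance. All of them are attained by one greedy rule, in which randomly nominated arms start with one unit of free reward. We then determine the optimal worst-case regret, bounded regret and Bayesian risk up to constant factors, for every dimension and informativeness and for any number of arms. Unless the arms are fully informative, no policy is optimal for both worst-case and bounded regret, and we find the exact trade-off between the two.

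## 1 Introduction

This paper asks how much regret is unavoidable in a GMAB. A learner repeatedly plays one of $K$ arms. The mean observation from each arm is a known function of an unknown parameter $\theta_*$. This function is Hölder continuous with exponent $\gamma_2$, and its inverse is Hölder continuous with exponent $\gamma_1$. The product $\gamma=\gamma_1\gamma_2$ is called the informativeness. For example, in dose finding or pricing, the response to any one dose or price identifies a parameter that governs all the others.

Atan, Tekin and van der Schaar [1] introduced the model. They proved that a greedy policy has worst-case regret $O(K^{\gamma/2}T^{1-\gamma/2})$ and, for $\gamma<1$, Bayesian risk $O(T^{1-\gamma})$. Its regret is also bounded in $T$, by a quantity that depends on the distance $\Delta_*$ from $\theta_*$ to the parameters at which a wrong arm is optimal. They left open what can be gained by a policy that explores according to the informativeness. The available lower bounds, $\Omega(\sqrt T)$ for the regret [2] and $\Omega(\log T)$ for the risk [3], already hold for linear rewards and do not answer this question.

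We answer it by identifying what limits the learner. After $n$ rounds the parameter is known only up to a window of radius $n^{-\gamma_1/2}$. If $\gamma<1$, the rewards can vary inside this window by much more than $n^{-1/2}$. Many arms may then have a narrow peak there, which can be found in time only by playing that arm. The one real design choice is how much to spend on this search.

Our contributions are the following.

- We characterize the achievable regret bounds $R(T,\Delta_*)$ by one inequality. Our *credit-greedy policy*, with a suitable search budget, matches any other policy's guarantee at all horizons and distances at once, up to a logarithmic factor (Theorem 2).
- We show that the minimax regret over all numbers of arms is of order $T^{\rho}$, where $\rho=\frac12+\frac{d(1-\gamma)}{2(d+2\gamma_2)}$ (Theorem 3).
- We find all pairs $(y,z)$ for which regret $O(\min\{T^y,\Delta_*^{-z}\})$ is achievable. The best $y$ and the best $z$ are compatible only if $\gamma=1$ (Theorem 4).
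- We determine the exact order of the Bayesian risk (Theorem 5).
- We find the minimax regret for arbitrary compact parameter spaces. The exponent $1-\gamma/2$ of [1] is optimal only in the limit of infinitely many observed coordinates (Theorem 6).

For $d=1$ the comparison is as follows. The bounds of [1] also carry factors that grow with $K$, while ours do not.

| Criterion | Bound in [1] | Optimal order |
|---|---|---|
| Worst-case regret | $T^{1/2+(1-\gamma)/2}$ | $T^{1/2+(1-\gamma)/(2+4\gamma_2)}$ |
| Bounded regret | $\Delta_*^{-(2-\gamma)/\gamma_1}$, up to logarithms | $\Delta_*^{-1/\gamma_1}$ |
| Risk, $\gamma_1<1$ | $T^{1-\gamma}$ | $T^{(1-\gamma_1)/2}\sqrt{\log T}$ |
| Risk, $\gamma_1=1>\gamma_2$ | $T^{1-\gamma_2}$ | $\log T$ |

Our class contains the setting of [1, 2], in which the parameter set is an interval and only the reward is observed. All our upper bounds apply there. That setting forces the reward functions to be monotone, and we do not claim optimality within it. For $d=1$, our lower bounds need either one further observed coordinate or a parameter set that is not an interval.

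### 1.1 Related Work

We group earlier work by how much one arm reveals about the others.

With *non-informative* arms, the regret grows logarithmically [6] and the minimax regret is of order $\sqrt{KT}$ [7]. Several of our ideas come from this literature. Lattimore [8] showed that favoring one arm has an exactly quantifiable cost for the others. Related trade-offs govern adaptation to unknown smoothness [9, 10] and to an unknown number of best arms [11]. Theorem 2 has the same flavor as the description of admissible rates in [10]. Greedy play on a random sample of arms is studied in [12], and the running minimum of an index goes back to Weber [13]. Lower bounds built from disjoint peaks are standard for continuum-armed bandits [14].

With *group-informative* arms, Wang, Zhou and Shen [5] combine confidence bounds with the policy of [1]. For a single group, their worst-case lower bound is $\Omega(\sqrt T)$.

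With *globally informative* arms, the linear case is solved in [3]. The journal version [2] of [1] obtains bounded regret together with worst-case regret $\tilde O(\sqrt T)$. It does so by falling back on UCB1, so this bound grows with $K$. Lattimore and Munos [4] give general sufficient conditions for bounded regret, with bounds that sum over the arms.

General model classes can be studied through the decision-estimation coefficient [15], or through the probability that a random arm is nearly optimal [16]. We use a local version of the latter quantity. We know of no earlier matching bounds in terms of informativeness for any of the three criteria.

## 2 Global Multi-Armed Bandits

### 2.1 Problem Formulation

Let $|\cdot|$ denote the maximum norm. The parameter $\theta_*$ lies in a known compact set $\Theta\subseteq[0,1]^d$, and the set of arms is finite. Each play of arm $k$ gives an independent observation in $[0,1]^m$, drawn from a fixed distribution with mean $g_k(\theta_*)$. The first coordinate is the reward, and its mean is $\mu_k(\theta_*)$. The learner knows the functions $g_k$ but not the distributions.

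**Assumption 1.** There are $D_1,D_2>0$ and $\gamma_1,\gamma_2\in(0,1]$ such that for all $k$ and all $\theta,\theta'\in\Theta$,
$$|\theta-\theta'|\le D_1|g_k(\theta)-g_k(\theta')|^{\gamma_1},\qquad |g_k(\theta)-g_k(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}.$$

Let $k^*(\theta)$ be the set of optimal arms at $\theta$, and let $\mu^*=\max_k\mu_k(\theta_*)$. The *gap* of arm $k$ is $\mu^*-\mu_k(\theta_*)$. If $I_t$ is the arm played in round $t$, the regret is
$$\mathrm{Reg}(\theta_*,T)=E\sum_{t=1}^T\big(\mu^*-\mu_{I_t}(\theta_*)\big).$$

The constants $c,C>0$ may change from line to line. They may depend on $d,m,\gamma_1,\gamma_2,D_1,D_2$ and on the constants in a theorem's hypotheses. They never depend on $K$, $T$ or $\theta_*$. All lower bounds are for classes with $m\ge d$, $D_1\ge64\sqrt d$ and $D_2\ge1$.

For the upper bounds we may assume that every reward has variance at least $1/16$. The learner can ensure this by averaging each reward with an independent fair bit, which halves all gaps and at most doubles $D_1$. Only Lemma 4 uses this convention.

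### 2.2 Credit-Greedy Policy

Put $r_n=n^{-\gamma_1/2}$. The policy runs in epochs indexed by $n=1,2,4,8,\dots$, and epoch $n$ has $2n$ rounds. **All sums over $n$ range over powers of two.** A *budget* is a sequence of integers $b_n$ with
$$\sqrt n\le b_n\le n,\qquad b_{2n}\le Ab_n\ \text{ for some constant } A.$$
Ties are broken by fixed measurable rules.

> **Input:** the functions $g_k$, the exponent $\gamma_1$ and a budget.
> **Initialization:** let $\hat\theta$ be any point of $\Theta$.
> **For** $n=1,2,4,\dots$:
>
> 1. *Nominate.* Draw $Z_1,\dots,Z_{b_n}\in\mathbb R^d$ independently with density $2^{-d}e^{-\|z\|_1}$. Candidate $i$ is an optimal arm for the point of $\Theta$ nearest to $\hat\theta+r_nZ_i$. Its *handicap* is $\pi_i=|Z_i|/\sqrt n$.
> 2. *Search.* For $n$ rounds, play the candidate with the largest index $(S_i+1)/N_i-\pi_i$. Here $N_i$ and $S_i$ are its number of plays and total reward in this phase. The index is infinite if $N_i=0$.
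> 3. *Probe.* Let $k$ be the arm played in a uniformly random round of the search. Play it $n$ times, with average observation $\bar Y$. Let $\hat\theta$ minimize $|g_k(\theta)-\bar Y|$ over $\Theta$.

*Figure 1: The credit-greedy policy.*

Candidates that name the same arm keep separate records. The only exploration bonus is the one unit of credit in $S_i+1$.

## 3 Regret Analysis for the Credit-Greedy Policy

### 3.1 Preliminaries

**Definition 1** ([1]). The *suboptimality distance* $\Delta_*$ is the infimum of $|\theta-\theta_*|$ over all $\theta\in\Theta$ with $k^*(\theta)\not\subseteq k^*(\theta_*)$. It equals 1 if there is no such $\theta$.

We write $\tau_*=\Delta_*^{-2/\gamma_1}$, so that $n\le\tau_*$ if and only if $\Delta_*\le r_n$. Fix an epoch $n$, and let $\zeta=|\hat\theta-\theta_*|/r_n$ be the normalized error at its start.

**Lemma 1.** For every $\lambda>0$, $Ee^{\lambda\zeta}\le C_\lambda$.

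Give each candidate its own infinite sequence of rewards, and let $S_i(s)$ be the sum of the first $s$ of them. Define
$$\xi=\mu^*-\max_i\Big(\inf_{s\ge1}\frac{S_i(s)+1}{s}-\pi_i\Big).$$
The largest index never falls below $\mu^*-\xi$. Let $\mathcal S$ be the set of suboptimal candidates, and let $N_i$ now denote the final count in the search phase.

**Lemma 2.** (i) The regret of the epoch is at most
$$2E\sum_{i\in\mathcal S}\big[2+N_i\min\{1,(\xi-\pi_i)_+\}\big].$$
(ii) Condition on $\hat\theta$. Suppose that each of $b$ independent candidates has gap plus handicap at most $a$ with probability at least $p$. Then $W=\min\{1,(\xi-a)_+\}$ satisfies $E[W^q\mid\hat\theta]\le q!\,(2/(bp))^q$ for every integer $q\ge1$.

The next lemma bounds the regret of one epoch.

**Lemma 3.** (i) For every $h\in(0,r_n]$, the regret of epoch $n$ is at most
$$C\Big[b_n+\frac n{b_n}\Big(\frac{r_n}h\Big)^d+nh^{\gamma_2}\mathbf 1\{h>\Delta_*\}\Big].$$
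(ii) If $r_n\le\Delta_*$, it is at most $C_q\,b_n(r_n/\Delta_*)^q$ for every $q\ge1$.

In one critical case, summing these bounds loses a logarithm. The following lemma removes it.

**Lemma 4.** If $d\gamma_1=1$ and $b_n=\lceil\sqrt n\rceil$, then $\mathrm{Reg}(\theta_*,T)\le C\Delta_*^{-d}$ for all $T$.

All our lower bounds use one construction. Put $\eta=1/(8\sqrt d)$, $c_0=\eta^2/100$ and $\mathbf e=(1,\dots,1)$. Call an integer $n$ *large* if $r_n\le1/16$.

**Definition 2.** Let $n$ be large. A *block of level $n$* consists of the *base* $\vartheta_0=3r_n\mathbf e$ and finitely many *sites* $\vartheta_i$. Each site has a width $\delta_i$ and a height $\epsilon_i$ with
$$\eta/\sqrt n\le\epsilon_i\le\delta_i^{\gamma_2}/8.$$
The open cubes of radius $2\delta_i$ around the sites are disjoint and lie in $[4r_n,8r_n]^d$.

A block has room for $\lfloor r_n/\delta\rfloor^d\ge(r_n/2\delta)^d$ sites of width $\delta\le r_n$.

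**Lemma 5.** Take finitely many blocks whose radii $r_n$ differ pairwise by a factor of at least 4. There is a GMAB satisfying Assumption 1, with one arm per site and one further arm, that has the following properties.

1. The suboptimality distance is at least $r_n$ at a base of level $n$, at least $\delta_i$ at site $i$, and at least $1/2$ at $\mathbf e$.
2. At a base, the arm of site $i$ has gap $\epsilon_i$.
3. Fix any policy and any site $i$ in a block of level $n$ with base $\vartheta_0$. Let $M_i$ count the plays of its arm in the first $n$ rounds. Then
$$E_{\vartheta_0}M_i\ge c_0/\epsilon_i^2\qquad\text{or}\qquad\mathrm{Reg}(\vartheta_i,n)\ge c_0n\epsilon_i.$$

The GMAB can be taken either with $\Theta=[0,1]^d$ and $m=d+1$, or with $\Theta$ finite and $m=d$.

For $d=1$, the second version has a scalar parameter and no observation other than the reward.

### 3.2 Achievable Regret Bounds

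Put $\kappa=\gamma_2/(d+\gamma_2)$ and $h_n(b)=(r_n^d/b)^{1/(d+\gamma_2)}$. Note that $h_n(b)\le r_n$ when $b\ge\sqrt n$. Define
$$\Psi_n(b,\Delta)=\frac nb\Big(\frac{r_n}{\max\{\Delta,h_n(b)\}}\Big)^d=\min\Big\{\frac nb\Big(\frac{r_n}\Delta\Big)^d,\ n\Big(\frac{r_n^d}b\Big)^{\kappa}\Big\}.$$

**Theorem 1.** For every budget, the credit-greedy policy satisfies
$$\mathrm{Reg}(\theta_*,T)\le C\sum_{n\le\min\{T,\tau_*\}}\big[b_n+\Psi_n(b_n,\Delta_*)\big].$$

The first term is the cost of searching, and the second is the cost of missing a peak. The regret is bounded in $T$, so suboptimal arms are played only finitely often with probability one.

A *profile* is a function $R(T,\Delta)\ge1$ that is nondecreasing in $T$ and nonincreasing in $\Delta\in(0,1]$. It is *achievable* if every GMAB in the class admits a policy with $\mathrm{Reg}(\theta_*,T)\le R(T,\Delta_*)$ for all $\theta_*$ and $T$. Our main result describes the achievable profiles.

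**Theorem 2.** (i) Every achievable profile satisfies
$$R(n,\Delta)\ \ge\ c\,n\min\Big\{\Delta^{\gamma_2},\ \frac{(r_n/\Delta)^d}{R(n,r_n)}\Big\}\quad\text{for all large }n\text{ and all }\Delta\le r_n.\tag{1}$$
(ii) Conversely, suppose that a profile satisfies (1) for some $c>0$. Then there is a budget for which the credit-greedy policy has
$$\mathrm{Reg}(\theta_*,T)\le C\sum_{n\le\min\{T,\tau_*\}}R(n,\Delta_*)\le C\,R(T,\Delta_*)\log_2(2\min\{T,\tau_*\}).$$

The guarantee $R(n,r_n)$ at the easy parameters limits how much a policy can search. Inequality (1) turns this limit into a lower bound at all harder parameters. Part (ii) says that, up to a logarithm, there is no other obstruction.

### 3.3 Parameter-Free Regret Analysis

**Theorem 3.** Let $\rho=\frac12+\frac{d(1-\gamma)}{2(d+2\gamma_2)}$. With $b_n=\lceil n^\rho\rceil$,
$$\mathrm{Reg}(\theta_*,T)\le C\min\{T,\tau_*\}^{\rho}.$$
For every $K\ge2$ and every large $T$, there is a GMAB with at most $K$ arms on which every policy has regret at least $c\min\{\sqrt{KT},T^\rho\}$ at some parameter.

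MOSS has regret $O(\sqrt{KT})$ for any $K$ arms with rewards in $[0,1]$ [7]. The minimax regret with $K$ arms is therefore of order $\min\{\sqrt{KT},T^\rho\}$. In the worst case, global informativeness begins to help once $K$ exceeds the order of $T^{2\rho-1}$.

### 3.4 Parameter-Dependent Regret Analysis

Let $z_*$ be the smallest number $z\ge1/\gamma_1$ with
$$(z+d)(z+\gamma_2)\ge2(d+\gamma_2)/\gamma_1.\tag{2}$$

**Theorem 4.** The profile $C\min\{T^y,\Delta^{-z}\}$ is achievable for some $C$ if and only if
$$y\ge\rho,\qquad z\ge z_*,\qquad y\ge1-\frac{\gamma(z+d)}{2(d+\gamma_2)}.$$
In that case it is achieved with $b_n=\lceil n^x\rceil$, where $x=\min\{\rho,z\gamma_1/2\}$.

The best bounded regret is thus $\Delta_*^{-z_*}$. If $d\gamma_1\le1$, then $z_*=1/\gamma_1$. Otherwise $z_*$ solves a quadratic equation. For example, $d=2$, $\gamma_1=1$ and $\gamma_2=1/2$ give $z_*=(\sqrt{89}-5)/4$.

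The minimax exponent $y=\rho$ forces $z\ge2\rho/\gamma_1$, which exceeds $z_*$ whenever $\gamma<1$. For $d=1$, $\gamma_1=1/2$ and $\gamma_2=1$, the optimal pairs $(y,z)$ form the segment from $(7/12,\,7/3)$ to $(5/8,\,2)$. The bounds of [1] correspond to $(3/4,\,3)$.

As in [1], the regret bound can pass through three regimes. Take $d\gamma_1<1$ and $x=1/2$. The bound of Theorem 1 first grows like $T^y$, with $y$ as in the third condition of Theorem 4 for $z=1/\gamma_1$. It then grows like $T^{(1-d\gamma_1)/2}\Delta_*^{-d}$, and it is constant after time $\tau_*$. By (1), all three regimes are forced on any policy with regret $O(\Delta_*^{-1/\gamma_1})$.

## 4 Bayesian Risk Analysis of the Credit-Greedy Policy

Now let $\theta_*$ be drawn from a prior, and put $\mathrm{Risk}(T)=E[\mathrm{Reg}(\theta_*,T)]$. The following condition is implied by the bounded density assumption of [1].

**Assumption 2.** For a constant $B\ge5$, $\Pr(\Delta_*\le t)\le Bt$ for all $t>0$.

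**Theorem 5.** Let
$$\beta=\frac{1-\gamma_1}2+\frac{(d-1)(1-\gamma)}{2(d+1+2\gamma_2)}.$$
In the worst case over GMABs and priors satisfying Assumptions 1 and 2, the optimal Bayesian risk is of order

1. $\log T$, if $\beta=0$;
2. $T^\beta\sqrt{\log T}$, if $\beta>0$ and $d=1$;
3. $T^\beta$, if $\beta>0$ and $d\ge2$.

The credit-greedy policy attains these orders without knowing the prior or $T$. The lower bounds hold even for policies that know both.

For a scalar parameter, the optimal order does not depend on $\gamma_2$. In particular, the logarithmic risk of the linear model [3] persists whenever $\gamma_1=1$.

## 5 Extension to Arbitrary Parameter Spaces

Let $\Theta$ be any compact metric space, and read Assumption 1 with its metric in place of $|\theta-\theta'|$. The mean observation of the last probed arm $k$ then serves as a coordinate system. In the nomination step, let candidate $i$ be an optimal arm for the $\theta$ that minimizes $|g_k(\theta)-\bar Y-Z_i/\sqrt n|$. In the first epoch, use any $k$ and any $\bar Y\in[0,1]^m$. This version depends on the Hölder exponents only through its budget.

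**Theorem 6.** Over all compact metric spaces and all numbers of arms, the minimax regret with $m$-dimensional observations is of order
$$T^{\frac12+\frac{m(1-\gamma)}{2(m+2\gamma)}}.$$
The lower bound holds when $D_1\ge64\sqrt m$ and $D_2\ge1$.

When only the reward is observed, the exponent is $(2+\gamma)/(2+4\gamma)$. As $m\to\infty$, it increases to $1-\gamma/2$.

## 6 Conclusion

We characterized the regret bounds that can be achieved in global bandits with Hölder continuity. This gave the exact orders of the worst-case regret, the bounded regret and the Bayesian risk, and the trade-off between the first two. A greedy rule attains all of them, with the number of nominated arms as its tuning parameter. We have not determined whether the logarithm in Theorem 2(ii) is needed for irregular profiles, and our lower bounds do not cover monotone rewards.

## 7 Proofs

The lemmas are proved in the Appendix. Below we write
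$$Y(x)=1-\kappa(x+d\gamma_1/2),$$
so that $n\,h_n(n^x)^{\gamma_2}=n^{Y(x)}$. The function $Y$ is decreasing, and $Y(\rho)=\rho$.

### 7.1 Proof of Theorem 1

Only epochs $n\le T$ begin by time $T$. For $n\le\tau_*$, apply Lemma 3(i) with $h=\max\{\Delta_*,h_n(b_n)\}\le r_n$. The middle term is $\Psi_n(b_n,\Delta_*)$. The last term is either zero or equal to the middle one.

It remains to treat the epochs $n>\tau_*$, if any are reached. Let $n_*$ be the largest power of two not exceeding $\tau_*$. For $n=2^jn_*$ with $j\ge1$, we have
$$b_n\le A^jb_{n_*},\qquad r_n/\Delta_*\le2^{-(j-1)\gamma_1/2}.$$
Choose $q$ with $2^{q\gamma_1/2}\ge2A$. By Lemma 3(ii), these epochs contribute at most $Cb_{n_*}$ in total. ∎

### 7.2 Proof of Theorem 2

(i) First take a block of level $n$ with one site, of width $r_n$ and height $\eta/\sqrt n$. Both the base and the site have suboptimality distance at least $r_n$. By Lemma 5, one of them has regret at least $c_0\eta\sqrt n$. Hence
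$$R(n,r_n)\ge c_0\eta\sqrt n.\tag{3}$$

Now let $N=\lfloor r_n/\Delta\rfloor^d$ and
$$\epsilon=\min\Big\{\frac{\Delta^{\gamma_2}}8,\ \frac{c_0N}{2R(n,r_n)}\Big\}.$$
It suffices to show that $R(n,\Delta)\ge c_0n\epsilon$. If $\epsilon<\eta/\sqrt n$, this follows from (3) and monotonicity.

Otherwise, take a block with $N$ sites of width $\Delta$ and height $\epsilon$. If the first alternative of Lemma 5 held at every site, the regret at the base would be at least $Nc_0/\epsilon\ge2R(n,r_n)$. This contradicts achievability. So some site has regret at least $c_0n\epsilon$.

(ii) Put $a_n=\min\{n,\lceil\max\{\sqrt n,R(n,r_n)\}\rceil\}$. We claim that for all $\Delta\le r_n$,
$$a_n+\Psi_n(a_n,\Delta)\le CR(n,\Delta).\tag{4}$$
Both terms on the left are at most $n$. This proves (4) if $n$ is not large or if $R(n,r_n)>n$.

In the remaining case, (1) at $\Delta=r_n$ gives $R(n,r_n)\ge c\sqrt n$, and therefore $R(n,r_n)\le a_n\le CR(n,r_n)$. Let $\delta=\max\{\Delta,h_n(a_n)\}\le r_n$. Then $(r_n/\delta)^d/a_n\le\delta^{\gamma_2}$, so (1) gives
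$$R(n,\Delta)\ge R(n,\delta)\ge cn(r_n/\delta)^d/a_n=c\Psi_n(a_n,\Delta).$$
This proves (4).

To obtain a budget, let $\lambda=\lceil1/\kappa\rceil$ and
$$b_n=\min_{n'\le n}a_{n'}(n/n')^\lambda,$$
where $n'$ ranges over powers of two. Then $\sqrt n\le b_n\le a_n\le n$ and $b_{2n}\le2^\lambda b_n$.

If $n'$ attains the minimum, then $n/b_n\le n'/a_{n'}$, $\;n/b_n^\kappa\le n'/a_{n'}^\kappa$ and $r_n\le r_{n'}$. Thus $\Psi_n(b_n,\Delta)\le\Psi_{n'}(a_{n'},\Delta)$. For $n\le\tau_*$, applying (4) at $n$ and at $n'$ gives
$$b_n+\Psi_n(b_n,\Delta_*)\le CR(n,\Delta_*).$$
Theorem 1 completes the proof. ∎

### 7.3 Proof of Theorem 3

With $b_n=\lceil n^\rho\rceil$ we have $\Psi_n\le n^{Y(\rho)}=n^\rho$. The upper bound follows from Theorem 1.

For the lower bound, let $u=T^{(1-\gamma)/(d+2\gamma_2)}$ and $\delta=r_T/u$. Then $\delta^{\gamma_2}=\sqrt{u^d/T}$. Take a block of level $T$ with $N=\min\{K-1,\lfloor u\rfloor^d\}$ sites of width $\delta$ and height $\epsilon=\eta\sqrt{N/T}$. By Lemma 5, the base or some site has regret at least
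$$c_0\min\{N/\epsilon,\,T\epsilon\}\ge c\sqrt{NT}.$$
Finally, $\sqrt{u^dT}=T^\rho$. ∎

### 7.4 Proof of Theorem 4

The third condition reads $y\ge Y(z\gamma_1/2)$.

*Necessity.* Let $x$ be either $y$ or $z\gamma_1/2$. Then $R(n,r_n)\le Cn^x$, so $x\ge1/2$ by (3). Applying (1) at $h=h_n(n^x)$ gives
$$C\min\{n^y,h^{-z}\}\ge cnh^{\gamma_2}=cn^{Y(x)}.$$
Hence $y\ge Y(x)$. For $x=y$ this means $y\ge\rho$, and for $x=z\gamma_1/2$ it is the third condition. In the latter case $h=n^{-\gamma_1(z+d)/(2(d+\gamma_2))}$, and the inequality $h^{-(z+\gamma_2)}\ge cn$ gives (2). Together with $x\ge1/2$, this shows $z\ge z_*$.

*Sufficiency.* If $z\gamma_1/2\ge\rho$, use Theorem 3. Otherwise $x=z\gamma_1/2\in[1/2,\rho)$. The terms $b_n$ in Theorem 1 sum to at most $C\min\{T^x,\Delta_*^{-z}\}$. With $w=1-x-d\gamma_1/2$, the other terms satisfy
$$\Psi_n\le\min\{n^{Y(x)},\ n^w\Delta_*^{-d}\}.$$
They sum to at most $CT^{Y(x)}\le CT^y$. To obtain the bound $C\Delta_*^{-z}=C\tau_*^x$, note that $\tau_*^w\Delta_*^{-d}=\tau_*^{1-x}$ and consider four cases.

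- If $w>0$, the sum is at most $C\tau_*^{1-x}\le C\tau_*^x$.
- If $w=0$ and $x>1/2$, it is at most $\tau_*^{1-x}\log_2(2\tau_*)\le C\tau_*^x$.
- If $w=0$ and $x=1/2$, then $z=d=1/\gamma_1$, and Lemma 4 bounds the regret directly.
- If $w<0$, the two bounds on $\Psi_n$ cross at $n_1=\Delta_*^{-2(d+\gamma_2)/(\gamma_1(z+d))}$. Their minimum decays geometrically on both sides of $n_1$. Its value at $n_1$ is $n_1\Delta_*^{\gamma_2}$, which is at most $\Delta_*^{-z}$ by (2). ∎

### 7.5 Proof of Theorem 5

*Upper bounds.* Let
$$u_n=r_n/h_n(b_n)=(b_nn^{-\gamma/2})^{1/(d+\gamma_2)}.$$
Take expectations in Theorem 1, and split the event $\{\Delta_*\le r_n\}$ at the points $2^{-l}r_n$ with $1\le2^l\le u_n$. Piece $l$ has probability at most $B2^{-l}r_n$, and on it $\Psi_n\le2^{(l+1)d}n/b_n$. Therefore
$$\mathrm{Risk}(T)\le C\sum_{n\le T}r_n\Big[b_n+\frac n{b_n}\sum_{1\le2^l\le u_n}2^{l(d-1)}\Big].\tag{5}$$

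- If $\gamma=1$, take $b_n=\lceil\sqrt n\rceil$. Each term of (5) is bounded, so the risk is $O(\log T)$.
- If $d=\gamma_1=1$, take the same budget. Lemma 4 gives $\mathrm{Risk}(T)\le E\min\{T,C/\Delta_*\}=O(\log T)$.
- If $d=1$ and $\gamma_1<1$, take $b_n=\lceil\sqrt{n\log_2(2n)}\rceil$. Term $n$ of (5) is $O(n^\beta\sqrt{\log(2n)})$.
- If $d\ge2$ and $\gamma<1$, take $b_n=\lceil n^x\rceil$ with $x=\beta+\gamma_1/2$. This $x$ solves $2x-1=(d-1)(x-\gamma/2)/(d+\gamma_2)$. Hence the bracket is $O(n^x)$ and term $n$ is $O(n^\beta)$.

The first two cases are exactly those with $\beta=0$.

*Lower bounds.* Give a base of level $n\le T$ prior mass $r_n$, give site $i$ mass $w_i$, and put the remaining mass on $\mathbf e$. By Lemma 5, each block contributes to the risk at least
$$c_0\sum_i\min\{r_n/\epsilon_i,\ w_in\epsilon_i\}.\tag{6}$$
In each construction below, the sites of width $\delta$ share a total mass $\delta$ equally. Distinct widths differ by a factor of at least 2. Part 1 of Lemma 5 and a geometric sum then give Assumption 2 with $B=5$ in each case.

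If $\gamma_1=1$, use all large levels $n=16^j\le T$. Give each block one site, of width $r_n$ and height $\eta/\sqrt n$. Each block contributes a constant to (6), so the risk is $\Omega(\log T)$.

If $d\ge2$ and $\gamma<1$, let $u=T^{(1-\gamma)/(d+1+2\gamma_2)}$ and $\delta=r_T/u$. Use one block of level $T$ with $\lfloor u\rfloor^d$ sites of width $\delta$ and height
$$\delta^{\gamma_2}/8=u^{(d+1)/2}/(8\sqrt T).$$
Then (6) is at least $cr_T\sqrt T\,u^{(d-1)/2}=cT^\beta$.

If $d=1$ and $\gamma_1<1$, let $L=\lfloor\frac{1-\gamma}8\log_2T\rfloor$. Use one block of level $T$, and divide $[4r_T,8r_T]$ into $L$ equal intervals. In interval $l\in\{1,\dots,L\}$, place $2^l$ sites with
$$\delta_l=2^{-l}r_T/L,\qquad\epsilon_l=2^l\sqrt{L/T}.$$
These heights are admissible once $8\cdot4^LL^{3/2}\le T^{(1-\gamma)/2}$, which holds for all sufficiently large $T$. For a site in interval $l$, both entries of the minimum in (6) equal $2^{-l}r_T\sqrt{T/L}$. The total is $c_0r_T\sqrt{TL}\ge cT^\beta\sqrt{\log T}$. ∎

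### 7.6 Proof of Theorem 6

By Assumption 1, for all arms $j$ and $k$,
$$|\mu_j(\theta)-\mu_j(\theta')|\le D_2D_1^{\gamma_2}|g_k(\theta)-g_k(\theta')|^\gamma.$$
Condition on the probed arm $k$, and identify $\Theta$ with $g_k(\Theta)\subseteq[0,1]^m$. The modified nomination step is then the original one, with $(d,\gamma_1,\gamma_2)$ replaced by $(m,1,\gamma)$ and $\hat\theta$ replaced by $\bar Y$.

The proof of Lemma 3(i) uses only the Hölder continuity of the rewards and the exponential moments of $\zeta$. Here $\zeta=\sqrt n|\bar Y-g_k(\theta_*)|$, and these moments are bounded by Hoeffding's inequality. So Lemma 3(i) holds, with its indicator replaced by 1. Take $b_n=\lceil n^\rho\rceil$ and $h=h_n(b_n)$, computed with the new exponents, and sum over $n\le T$.

For the lower bound, use the instance of Theorem 3 with finite $\Theta$ and exponents $(m,1,\gamma)$. Under the metric $|\theta-\theta'|^{\gamma_1}$, it satisfies Assumption 1 with exponents $\gamma_1$ and $\gamma_2$. ∎

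## 8 Appendix

### Proof of Lemma 1

In the first epoch, $\zeta\le1$. In a later epoch, $\bar Y$ is the average of $n/2$ fresh observations from an arm $k$. By Hoeffding's inequality, $G=\sqrt n|\bar Y-g_k(\theta_*)|$ satisfies $\Pr(G>t)\le2me^{-t^2}$. The choice of $\hat\theta$ gives $|g_k(\hat\theta)-g_k(\theta_*)|\le2G/\sqrt n$. Hence $\zeta\le D_1(2G)^{\gamma_1}\le D_1(1+2G)$. ∎

### Proof of Lemma 2

Write $\mu_{(i)}$ for the mean reward of candidate $i$.

(i) The probe has the same expected regret as the search. By Wald's identity, the latter is $E\sum_{i\in\mathcal S}[N_i\mu^*-S_i(N_i)]$. Each summand is at most $N_i$. If $N_i\ge2$, candidate $i$ had the largest index just before its last play, so
$$S_i(N_i-1)+1\ge(N_i-1)(\mu^*-\xi+\pi_i).$$
The summand is therefore also at most $2+N_i(\xi-\pi_i)_+$.

(ii) Let $0<t\le1$. By Hoeffding's lemma,
$$\exp\big(8t(s\mu_{(i)}-S_i(s))-8t^2s\big),\qquad s\ge0,$$
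is a supermartingale. It exceeds $e^{8t}$ whenever $(S_i(s)+1)/s<\mu_{(i)}-t$. By the maximal inequality, with probability at least $1-e^{-8t}\ge t/2$ this never happens. Independence of the candidates gives
$$\Pr(\xi>a+t\mid\hat\theta)\le(1-pt/2)^b\le e^{-bpt/2}.$$
Integrating against $qt^{q-1}$ over $[0,1]$ proves the claim. ∎

### Proof of Lemma 3

Write $r=r_n$ and $b=b_n$. Call candidate $i$ *close* if $|\hat\theta+rZ_i-\theta_*|<h/2$. This confines $Z_i$ to a cube of side $h/r$ on which $|Z_i|\le\zeta+1$. Given $\hat\theta$, the event has probability at least
$$p=(h/2r)^de^{-d(\zeta+1)}.$$

A close candidate is optimal for a parameter at distance less than $h$ from $\theta_*$. Its gap is therefore at most $2D_2h^{\gamma_2}\mathbf 1\{h>\Delta_*\}$. Apply Lemma 2(ii) with
$$a=2D_2h^{\gamma_2}\mathbf 1\{h>\Delta_*\}+(\zeta+1)/\sqrt n.$$
Together with Lemma 1, it gives
$$EW^q\le C_q\big((r/h)^d/b\big)^q.\tag{7}$$

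(i) By Lemma 2(i), the regret is at most $4b+2nE[a+W]$. Now use (7), Lemma 1 and $\sqrt n\le b$.

(ii) Take $h=r$, and put $u=\Delta_*/r\in[1,\sqrt n]$. By (7) and $b\ge\sqrt n$, all moments of $U=\sqrt nW+2\zeta+1$ are bounded.

A suboptimal candidate satisfies $|\hat\theta+rZ_i-\theta_*|\ge\Delta_*/2$, so $|Z_i|\ge u/2-\zeta$. Since $\Pr(|Z_i|\ge t)\le de^{-t}$, we get $E|\mathcal S|\le Cbe^{-u/2}$.

We claim that for $i\in\mathcal S$,
$$\sqrt n\min\{1,(\xi-\pi_i)_+\}\le U\,\mathbf 1\{U\ge u/2\}.$$
If $\xi-a\le1$, the left side is at most $(U-u/2)_+$. Otherwise $W=1$, so $U\ge\sqrt n\ge u$. This proves the claim.

By Lemma 2(i), the regret is at most
$$Cbe^{-u/2}+2\sqrt n\,E[U\mathbf 1\{U\ge u/2\}]\le C_qbu^{-q}.\qquad∎$$

### Proof of Lemma 4

Here $r_n^d=n^{-1/2}$ and $\Delta_*^{-d}=\sqrt{\tau_*}$. As in Section 7.1, the first epoch and the epochs $n>\tau_*$ contribute at most $C\sqrt{\tau_*}$. Consider the epochs $2\le n\le\tau_*$. We show that an epoch is costly only if candidates with gaps of one particular size are frequent, and that this cannot happen in many epochs.

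*Step 1: two hitting times.* For a candidate with mean $\mu$, let $\sigma(t)$ be the first $s$ with $S(s)+1<st$. If $t\le\mu^*-\xi$, the candidate is played at most $\sigma(t)$ times. We claim that
$$E\sigma(\mu+t)\le2/t\quad(0<t\le1-\mu),\tag{8}$$
$$E\min\{n,\sigma(\mu-t)\}\le C(nt+\sqrt n)\quad(0\le t\le1).\tag{9}$$

Bound (8) is Wald's identity for a walk that starts at 1, has drift $-t$, and stops at a value of at least $-1$.

For (9), we may assume that $t\le1/256$ and $n\ge4$. Put $H=\min\{\sqrt n,1/(128t)\}\ge2$. Let $\sigma'$ be the exit time of the walk $1+S(s)-s(\mu-t)$ from $[0,H]$, which has finite mean. Let $p$ be the probability of leaving upwards. The exit value lies in $[-1,0)\cup(H,2H]$, so Wald's identity gives $Hp\le2+tE\sigma'$.

Before exit, the square of the walk has drift at least the reward variance, which is at least $1/16$. Hence
$$E\sigma'/16\le4H^2p\le8H+E\sigma'/32.$$
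It follows that $E\sigma'\le256H$ and $p\le4/H$. The left side of (9) is at most $E\sigma'+np$, which proves (9).

*Step 2: the size of $\xi$.* For $w\in\mathbb R^d$, let $\phi(w)$ be the gap of the arm nominated by the point $\theta_*+w$. This function is the same in every epoch. Define
$$\nu_n(dw)=e^{-\|w\|_1/r_n}dw,\qquad v_n(\varepsilon)=\nu_n\{\phi\le\varepsilon\}.$$
Given $\hat\theta$, the law of $w_i=\hat\theta+r_nZ_i-\theta_*$ lies between the two measures $e^{\pm d\zeta}2^{-d}\sqrt n\,\nu_n$.

We have $\phi(w)=0$ for $|w|<\Delta_*/2$, so $v_n(\varepsilon)\ge e^{-d}/\sqrt{\tau_*}$. Put $\ell_n=C_1+\log(\tau_*/n)$, with $C_1\ge1$ a sufficiently large constant. Then
$$\nu_n\{|w|>\ell_nr_n\}\le de^{-\ell_n}(2r_n)^d\le v_n(\varepsilon)/2.$$

Let $\varepsilon_n$ be the smallest integer power of two satisfying
$$\varepsilon_n\ge\ell_n/\sqrt n\qquad\text{and}\qquad n\varepsilon_nv_n(\varepsilon_n)\ge1.$$
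Then $n\varepsilon_n\le C\sqrt{\tau_*}$.

Given $\hat\theta$, a candidate has $\phi(w_i)\le\varepsilon_n$ and $|w_i|\le\ell_nr_n$ with probability at least $ce^{-d\zeta}/(\sqrt n\varepsilon_n)$. Its gap plus handicap is then at most $(2+\zeta)\varepsilon_n$. By Lemmas 1 and 2(ii), the variable $\bar\xi=\min\{1,\xi_+\}$ satisfies
$$E\bar\xi^q\le C_q\varepsilon_n^q.\tag{10}$$
Since $b_n\ge2$, the same holds for the variable $\bar\xi_{-i}\ge\bar\xi$ obtained by omitting candidate $i$.

*Step 3: one class of gaps.* Let $\varepsilon\le1$ be a power of two, and consider the candidates with gap in $(\varepsilon/2,\varepsilon]$. Put $Q_n(\varepsilon)=\nu_n\{\varepsilon/2<\phi\le\varepsilon\}$.

On the event $\{\xi\le\varepsilon/4\}$, each such candidate is played at most $\sigma(\mu+\varepsilon/4)$ times. By (8), this costs at most 8 per candidate in expectation. Over all classes, the cost is at most $8b_n$.

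On the event $\{\xi>\varepsilon/4\}$ we have two bounds. First, the search regret of the class is at most $n\varepsilon\mathbf 1\{\bar\xi>\varepsilon/4\}$. Second, it is at most the sum over the class of
$$\varepsilon\min\{n,\sigma_i(\mu_{(i)}-\bar\xi_{-i})\}\,\mathbf 1\{\bar\xi_{-i}>\varepsilon/4\}.$$
Given $\hat\theta$, candidate $i$ and its rewards are independent of $\bar\xi_{-i}$, and the expected size of the class is at most $Ce^{d\zeta}nQ_n(\varepsilon)$. Apply (10) to the first bound. Apply (9), (10), Lemma 1 and the Cauchy–Schwarz inequality to the second. The expected cost is then at most
$$Cn\varepsilon\min\{1,(\varepsilon_n/\varepsilon)^2\}\min\{1,n\varepsilon_nQ_n(\varepsilon)\}.$$
Writing $\varepsilon=2^j\varepsilon_n$, the regret of epoch $n$ is at most
$$C\sqrt n+Cn\varepsilon_n\sum_{j\in\mathbb Z}2^{-|j|}\min\{1,n\varepsilon_nQ_n(2^j\varepsilon_n)\}.\tag{11}$$

*Step 4: summation.* The terms $C\sqrt n$, together with all epochs having $\varepsilon_n<2\ell_n/\sqrt n$, contribute at most $C\sum_{n\le\tau_*}\sqrt n\,\ell_n\le C\sqrt{\tau_*}$.

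Group the other epochs by the value $J=n\varepsilon_n$, which is a power of two not exceeding $C\sqrt{\tau_*}$. Fix a group, and let $n_1$ be its first epoch. Minimality of $\varepsilon_{n_1}$ gives $v_{n_1}(\varepsilon_{n_1}/2)<2/J$.

Fix $j$. Within the group, the numbers $\varepsilon_n=J/n$ are distinct powers of two. So all but at most $|j|+1$ of its epochs satisfy $2^j\varepsilon_n\le\varepsilon_{n_1}/2$. For these epochs, the sets defining $Q_n(2^j\varepsilon_n)$ are disjoint subsets of $\{\phi\le\varepsilon_{n_1}/2\}$. Since $\nu_n\le\nu_{n_1}$, the corresponding values $JQ_n(2^j\varepsilon_n)$ sum to at most 2.

The second terms of (11) therefore sum over the group to at most
$$CJ\sum_j2^{-|j|}(|j|+3)\le CJ.$$
Summing over $J$ gives $C\sqrt{\tau_*}$. ∎

### Proof of Lemma 5

Number the extra arm 0. Put $f_0=0$ and
$$f_i(\theta)=\epsilon_i\max\{-1,\ 1-|\theta-\vartheta_i|/\delta_i\}.$$
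Then $f_i$ is positive exactly when $|\theta-\vartheta_i|<\delta_i$, and it equals $-\epsilon_i$ outside the cube of site $i$. Moreover,
$$|f_i(\theta)-f_i(\theta')|\le2\epsilon_i(|\theta-\theta'|/\delta_i)^{\gamma_2}\le|\theta-\theta'|^{\gamma_2}/4.$$

Define $s:[0,1]^d\to\mathbb R^d$ by $s_l(\theta)=-\eta(\theta_l/8)^{1/\gamma_1}$. This map is $(1/64)$-Lipschitz and satisfies
$$|s(\theta)-s(\theta')|\ge\eta(|\theta-\theta'|/8)^{1/\gamma_1}.$$
On $[0,8r_n]^d$ its coordinates lie in $[-\eta/\sqrt n,0]$.

In the first version, take $\Theta=[0,1]^d$ and
$$g_k=\big(\tfrac12+f_k,\ \tfrac12+s_1,\ \dots,\ \tfrac12+s_d\big).$$
In the second version, let $\Theta$ consist of the bases, the sites and $\mathbf e$, and take
$$g_k=\big(\tfrac12+f_k+s_1,\ \tfrac12+s_2,\ \dots,\ \tfrac12+s_d\big).$$
All means lie in $[1/4,3/4]$. Let the coordinates of each observation be independent Bernoulli variables.

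In both versions, $|g_k(\theta)-g_k(\theta')|\ge|s(\theta)-s(\theta')|$. This needs an argument only in the second version, for arm $i$ and a pair $(\vartheta_i,\theta')$. Since $\epsilon_i\ge|s_1(\vartheta_i)|$, the difference of the first coordinates is
$$2\epsilon_i-|s_1(\vartheta_i)|+|s_1(\theta')|\ \ge\ |s_1(\vartheta_i)|+|s_1(\theta')|\ \ge\ |s_1(\vartheta_i)-s_1(\theta')|.$$
Assumption 1 thus holds with $D_1=64\sqrt d$ and $D_2=1$. The optimal arms are those that maximize $f_k$, so parts 1 and 2 follow from the placement of the blocks.

For part 3, suppose that $E_{\vartheta_0}M_i<c_0/\epsilon_i^2$. This bound is at most $n/100$, so $P_{\vartheta_0}(M_i\ge n/2)\le1/50$. For every arm $k$,
$$\|g_k(\vartheta_0)-g_k(\vartheta_i)\|_2^2\le2d\eta^2/n+8\epsilon_i^2\mathbf 1\{k=i\}.$$
The Kullback–Leibler divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $\frac{16}3(p-p')^2$. By the chain rule [17, Lemma 15.1], the divergence between the two laws of the first $n$ rounds is at most
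$$\tfrac{16}3(2d\eta^2+8c_0)<1.$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ [17, Theorem 14.2]. It gives
$$P_{\vartheta_i}(M_i<n/2)\ge\frac1{2e}-\frac1{50}\ge\frac18.$$
At $\vartheta_i$ every other arm has gap at least $\epsilon_i$. Hence $\mathrm{Reg}(\vartheta_i,n)\ge n\epsilon_i/16\ge c_0n\epsilon_i$. ∎
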